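# Rademacher averages saturate at the fat-shattering dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniformly bounded class $F$, let $R_n(F)$ be its largest Rademacher average on $n$ points, normalized by $\sqrt n$. We ask how many points determine the growth of this sequence. We show that if $k\ge\max\{1,\mathrm{fat}_\varepsilon(F)\}$, then $R_n(F)\le C(R_k(F)+\varepsilon\sqrt n)$ for every $n$, with an absolute constant $C$. This yields a formula, exact up to absolute constants in the scale, for Mendelson's complexity parameter $\mathrm{rav}_\varepsilon(F)$. For a class of pseudo-dimension $d\ge1$ it gives $\sup_nR_n(F)\le CR_d(F)$, which extends Tomczak-Jaegermann's theorem on type 2 constants to classes with no linear structure. For such a class, the worst-case Gaussian averages on $n\ge d$ points approach their supremum with relative error $O(\sqrt{d/n}\,\log^3(en/d))$. This rate is optimal up to the logarithm.

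## 1 Introduction

The rate at which a class of functions obeys the uniform law of large numbers is governed by its Rademacher averages. When nothing is known about the underlying measure, the relevant quantities are the worst-case averages
$$R_n(F)=\sup_{x_1,\dots,x_n}\frac1{\sqrt n}\,\mathbb E\sup_{f\in F}\sum_{i=1}^n r_if(x_i),$$
where the $r_i$ are independent random signs. Mendelson [15] studied the growth of this sequence and proposed
$$\mathrm{rav}_\varepsilon(F)=\sup\{n:\ R_n(F)\ge\varepsilon\sqrt n\}$$
as a measure of sample complexity, to replace the fat-shattering dimension. For classes bounded by 1, he placed it between $\mathrm{fat}_\varepsilon(F)$ and $\mathrm{fat}_\varepsilon(F)/\varepsilon^2$, up to constants in the scale and a logarithmic factor.

The definition of $\mathrm{rav}_\varepsilon$ has a drawback: to find out that $n$ observations suffice, one has to examine the class on $n$ points. We ask whether far fewer points already determine the answer. In other words, *at which sample size does $R_n(F)$ stop growing?*

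Two special cases are classical. If $F$ is $\{0,1\}$-valued and has VC dimension $d$, then $\sup_nR_n(F)\le CR_d(F)$ by Dudley's entropy bound [10], both sides being of order $\sqrt d$. If $F$ lies in a linear space of dimension $d$, the same inequality follows from Tomczak-Jaegermann's theorem that type 2 constants can be computed with few vectors [21]. The proof there is linear algebra, and does not estimate either side.

For general classes, the logarithm in Mendelson's bound has been removed [16, 19, 7]. Recently Alon, Hanneke, Moran and Waknine [2] obtained the optimal uniform convergence rate in terms of $\mathrm{fat}_\varepsilon(F)$ at the optimal scale. The strongest estimate using all scales is that of Rudelson and Vershynin [19], who bound the averages by $\int\sqrt{\mathrm{fat}_t(F)}\,dt$. No estimate of this kind can determine $\mathrm{rav}_\varepsilon$. Indeed, among classes with $\mathrm{fat}_\varepsilon\asymp\varepsilon^{-2}$, which is where the phase transition of [15] occurs, $R_n$ may be bounded or may grow like $\log n$ (remark 4.8).

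We show that the fat-shattering dimension nevertheless tells us how many points to examine. For every uniformly bounded class, every $\varepsilon>0$ and every integer $k\ge\max\{1,\mathrm{fat}_\varepsilon(F)\}$,
$$R_n(F)\le C\big(R_k(F)+\varepsilon\sqrt n\big)\qquad\text{for all } n.\tag{1.1}$$
It follows that if $k=\mathrm{fat}_\varepsilon(F)$ is positive and finite, then
$$\mathrm{rav}_{C\varepsilon}(F)\le\frac{R_k(F)^2}{\varepsilon^2}\le\mathrm{rav}_{\varepsilon/4}(F).\tag{1.2}$$
The two ends of Mendelson's range correspond to the trivial bounds $\varepsilon\sqrt k/2\le R_k(F)\le\sqrt k$. The integral of [19] gives (1.1) only with an additional factor $\log 2k$ in front of $R_k(F)$. Letting $\varepsilon\to0$, we get $\sup_nR_n(F)\le CR_d(F)$ for every class of pseudo-dimension $d\ge1$, and this contains both classical cases.

For the Gaussian counterparts $\ell_n(F)$ we prove more. If the pseudo-dimension is at most $d$ and $n\ge d\ge1$, then
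$$\sup_N\ell_N(F)\le\Big(1+C\sqrt{\frac dn}\,\log^3\frac{en}d\Big)\ell_n(F),\tag{1.3}$$
and $\sqrt{d/n}$ cannot be improved. For linear classes and weighted points, such a rate follows from spectral sparsification [3], which has no evident analogue here. We also show that for $M\ge2$ functions bounded by 1, the expected empirical Gaussian average is within $C\log M/\sqrt n$ of its limit, and that this is sharp. The quantitative Sudakov–Fernique inequality [6] gives $C(\log^3M/n)^{1/4}$.

All these results come from one theorem, proved in section 3, on the effect of discarding up to half of the sample at random. Section 4 contains the consequences above, an estimate just below the phase transition, and an application to Banach spaces. Section 5 returns to the law of large numbers.

Several ingredients of the proof are borrowed. Repeated random halving is used as in Talagrand [20]. Smoothing a maximum by a log-sum-exp is standard [6], and nested versions appear in spin glasses [11] and in online learning [5]. Lemma 3.2 rests on a simple one-dimensional form of the stability results of [9, 8]. The step we add is to write the error of halving in terms of two random elements of the class, and to note that conditioning on both leaves the Gaussian multipliers strongly log-concave. This bounds the error by an entropy, where the usual argument gives the square root of the entropy times the sample size.

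## 2 Preliminaries

Throughout, $F$ is a nonempty, uniformly bounded class of measurable functions on $\Omega$. Positive absolute constants are denoted by $C$ and $c$, and may change between occurrences; $C_p$ depends only on $p$. An expected supremum over $F$ means the supremum of the corresponding expectations over finite subclasses. Hence no questions of measurability arise.

**Definition 2.1** Let $(r_i)$ be independent random signs and $(g_i)$ independent standard Gaussian variables. For $x\in\Omega^n$, with repetitions allowed, put
$$R(F,x)=\frac1{\sqrt n}\mathbb E\sup_{f\in F}\sum_{i=1}^nr_if(x_i),\qquad \ell(F,x)=\frac1{\sqrt n}\mathbb E\sup_{f\in F}\sum_{i=1}^ng_if(x_i).$$
Let $R_n(F)$ and $\ell_n(F)$ be their suprema over $x$, and let $\ell_*(F)=\sup_n\ell_n(F)$. For a probability measure $\mu$, let $\bar\ell_{n,\mu}(F)$ be the mean of $\ell(F,x)$ under $\mu^n$. Let $\ell(F,\mu)$ be the expected supremum of the centered Gaussian process on $F$ with covariance $\int ff'\,d\mu$.

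We omit $F$ from the notation when it is clear. If $\mu$ is the empirical measure of $x$, then $\ell(F,\mu)=\ell(F,x)$. In particular $\ell_n\le\ell_{jn}$ for every integer $j\ge1$. For finite $F$, the law of large numbers for the covariance matrix gives $\bar\ell_{n,\mu}\to\ell(F,\mu)$. Therefore $\ell_*=\sup_\mu\ell(F,\mu)$ for every class.

**Definition 2.2** Points $x_1,\dots,x_k$ are $\varepsilon$-shattered by $F$ if there are numbers $s_i$ such that for every $\sigma\in\{-1,1\}^k$ some $f\in F$ satisfies $\sigma_i(f(x_i)-s_i)\ge\varepsilon/2$ for all $i$. The supremum of such $k$ is $\mathrm{fat}_\varepsilon(F)$. The pseudo-dimension is $\mathrm{Pdim}(F)=\sup_{\varepsilon>0}\mathrm{fat}_\varepsilon(F)$. With $\sup\emptyset=0$, set
$$t_k(F)=\sup\{\varepsilon>0:\ \mathrm{fat}_\varepsilon(F)\ge k\},\qquad W(F)=\sup_k\sqrt k\,t_k(F).$$

Note that $t_1$ is the diameter of $F$ in the supremum norm, and that $\mathrm{Pdim}(F)\le\log_2|F|$. Uniform Glivenko–Cantelli classes are those with $t_k\to0$ [1].

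**Lemma 2.3** If $1\le k\le n$, then
$$\sqrt k\,t_k\le2R_k\le4R_n\qquad\text{and}\qquad\sqrt{2/\pi}\,R_n\le\ell_n\le2\sqrt\pi\,R_n .$$

**Proof:** On an $\varepsilon$-shattered set, $\sup_f\sum r_if(x_i)\ge\sum r_is_i+k\varepsilon/2$. This gives the first inequality.

For the second, repeat each of $k$ given points $j=\lfloor n/k\rfloor\ge n/(2k)$ times, and complete the sample arbitrarily. A sum of $j$ signs is symmetric and has absolute mean at least $\sqrt{j/2}$. By Jensen's inequality, $\sqrt nR_n\ge\sqrt{j/2}\,\sqrt kR_k\ge\sqrt nR_k/2$.

Writing $g_i=r_i|g_i|$, Jensen's inequality also gives $\ell(F,x)\ge\sqrt{2/\pi}\,R(F,x)$. Finally, write $|g_i|=\int_0^\infty1_{\{|g_i|>u\}}du$ and let $k(u)=|\{i\le n:|g_i|>u\}|$. By subadditivity of the supremum and the second inequality,
$$\sqrt n\,\ell_n\le2R_n\int_0^\infty\mathbb E\sqrt{k(u)}\,du\le2R_n\sqrt n\int_0^\infty e^{-u^2/4}du.\qquad\blacksquare$$

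We need one deep result, the $L_\infty$ entropy bound of Rudelson and Vershynin. We state it at a fixed scale, with their free exponent set to $1/2$.

**Theorem 2.4** [19, (1.4) and section 4] There are absolute constants $C_0\ge1\ge c_0>0$ for which the following holds. Regard $T\subset[-1,1]^N$ as a class of functions on $\{1,\dots,N\}$, and suppose that $\mathrm{fat}_{c_0}(T)\le v$, where $1\le v\le N$. Then a subset of $T$ whose points are at mutual distance at least $1/2$ in the supremum norm has at most $\exp(C_0\Lambda(v))$ elements, where
$$\Lambda(v)=v\log^{3/2}(e^2N/v).$$

On $[1,N]$ the function $\Lambda(v)$ increases and $\Lambda(v)/v$ decreases.

We also use three standard facts, in which $g$ is a standard Gaussian variable.

- Marginals of log-concave functions are log-concave [18].
- A probability measure on $\mathbb R$ which has a log-concave density with respect to the law of $g$ is the law of $S(g)$, for some nondecreasing 1-Lipschitz map $S$ [4].
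- Every Lipschitz $\psi$ satisfies the Poincaré inequalities $\operatorname{Var}\psi(g)\le\mathbb E\psi'(g)^2$ and $\mathbb E|\psi(g)-\mathbb E\psi(g)|\le\sqrt{\pi/2}\,\mathbb E|\psi'(g)|$ (for the latter, see [17]).

## 3 The Thinning Theorem

The following theorem compares a sample with a random subsample. The error is additive and the leading constant is 1, so the estimate can be iterated any number of times.

**Theorem 3.1** Let $n<N\le2n$ and $x\in\Omega^N$. Let $I$ be a uniformly random $n$-element subset of $\{1,\dots,N\}$, put $x_I=(x_i)_{i\in I}$, and set
$$\mathcal E=\big|\ell(F,x)-\mathbb E\,\ell(F,x_I)\big|.$$

(a) For every $p>4/3$, $\ \mathcal E\le C_p\sqrt n\,\max_{k\le n}(k/n)^{1/p}\,t_k(F)$.

(b) If $\mathrm{Pdim}(F)\le d$ and $1\le d\le n$, then $\mathcal E\le C\,W(F)\sqrt{d/n}\,\log^3(en/d)$.

(c) If $|F|=M\ge2$, then $\mathcal E\le C\,t_1(F)\log M/\sqrt n$.

### 3.1 Conditioning a Gaussian vector

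Define
$$a(u)=\int_0^\infty y\,e^{-|u|y-y^2/2}\,dy-\frac12 .$$
This function is even, satisfies $|a|\le1/2$, and has Lipschitz constant $\sqrt{\pi/2}$. If $\psi\in C^2(\mathbb R)$ has a bounded second derivative, then
$$\mathbb E\Big[\psi(g)-\psi(0)-\tfrac12g\psi'(g)\Big]=\mathbb E\big[a(g)\psi''(g)\big].\tag{3.1}$$
Indeed, by Taylor's formula, $\mathbb E\psi(g)-\psi(0)=\int\mathbb E(g-|u|)_+\,\psi''(u)\,du$. Here $\mathbb E(g-|u|)_+$ is $a(u)+1/2$ times the Gaussian density at $u$, and $\mathbb Eg\psi'(g)=\mathbb E\psi''(g)$. Taking $\psi(u)=u^2$ in (3.1) shows that $\mathbb Ea(g)=0$.

**Lemma 3.2** Let $g=(g_i)$ be a standard Gaussian vector of dimension at most $N$. Let $Y$ be a random variable on the same probability space with at most $e^H$ values. To each value $y$ assign a vector $w(y)$ with $\|w(y)\|_\infty\le b$.

(a) We have $\big|\mathbb E\sum_ia(g_i)w_i(Y)\big|\le b\sqrt{NH}$.

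(b) If $z\mapsto\Pr(Y=y\mid g=z)$ is positive and log-concave for every value $y$, then $\big|\mathbb E\sum_ia(g_i)w_i(Y)\big|\le5bH$.

**Proof:** For fixed $y$, Hoeffding's lemma shows that $\pm\sum_ia(g_i)w_i(y)$ is subgaussian with variance parameter $Nb^2/4$. Part (a) follows by taking the expected maximum over $y$, separately for each sign.

For (b), let $m_i(y)$ and $s_i^2(y)$ be the mean and variance of $g_i$ given $Y=y$. Fix $i$ and $y$ for the moment. By Prékopa's theorem, the conditional law of $g_i$ has a log-concave density with respect to the Gaussian measure. Hence it is the law of $S(\xi)$, where $\xi$ is standard Gaussian and $0\le S'\le1$. The first Poincaré inequality gives $s_i^2\le\mathbb ES'(\xi)^2\le\mathbb ES'(\xi)$. The second, applied to $u\mapsto u-S(u)$, then gives
$$\mathbb E|S(\xi)-\xi-m_i|\le\sqrt{\pi/2}\;\mathbb E\big(1-S'(\xi)\big)\le\sqrt{\pi/2}\,(1-s_i^2).$$
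The function $m\mapsto\mathbb Ea(\xi+m)$ is even and vanishes at 0. Its second derivative is $\mathbb E[(\xi^2-1)a(\xi+m)]$, which is at most 1 in absolute value. Since $a$ is $\sqrt{\pi/2}$-Lipschitz, we obtain
$$\big|\mathbb E[a(g_i)\mid Y=y]\big|\le\frac\pi2\big(1-s_i^2(y)\big)+\frac12m_i^2(y).\tag{3.2}$$

By the law of total variance, $\mathbb E(1-s_i^2(Y))=\mathbb Em_i^2(Y)$. Let $m(y)=(m_i(y))_i$. By Jensen's inequality,
$$e^{\|m(y)\|_2^2}\le\mathbb E\big[e^{\langle m(y),g\rangle}\mid Y=y\big]\le\frac{e^{\|m(y)\|_2^2/2}}{\Pr(Y=y)}.$$
Thus $\mathbb E\|m(Y)\|_2^2$ is at most twice the Shannon entropy of $Y$, and so at most $2H$. Summing (3.2) over $i$ and averaging over $y$ gives $\mathbb E\sum_i|\mathbb E[a(g_i)\mid Y]|\le(\pi+1)H$, which implies (b). ∎

### 3.2 Smoothing along a tree

Fix an integer $J\ge1$, a number $\tau_1>0$, and numbers $1\le h_1\le\dots\le h_J$. Put $\tau_j=2^{1-j}\tau_1$. Consider a finite rooted tree with all leaves at depth $J$, in which every vertex of depth $j-1$ has at most $e^{h_j}$ children. Suppose that every vertex $v$ of depth $j\ge1$ carries a vector $\Delta_v\in\mathbb R^N$ with $\|\Delta_v\|_\infty\le\tau_j$.

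Let $T$ be the set of sums of these vectors along paths from the root to a leaf, and let $\varphi(z)=\max_{t\in T}\langle t,z\rangle$. Define
$$H_j=\sum_{l\le j}h_l,\qquad\Gamma_j=\sum_{l=j}^J\tau_l\sqrt{H_l},\qquad B_j=\min\big\{\tau_j^2H_J,\ \tau_j\sqrt N\,\Gamma_j\big\}.$$
For $K\subset\{1,\dots,N\}$, let $g_K$ be the standard Gaussian vector $g\in\mathbb R^N$ with its coordinates outside $K$ replaced by zero.

**Lemma 3.3** With $n$, $N$ and $I$ as in theorem 3.1,
$$\Big|\mathbb E\varphi(g)-\sqrt{N/n}\;\mathbb E\varphi(g_I)\Big|\le C\sum_{j=1}^J\sqrt{h_jB_j}.$$

**Proof:** Denote the sum on the right by $\Sigma$. Put $\beta_0=0$ and $\beta_j=\sqrt{h_j/B_j}$. Since $B_j$ is nonincreasing, $\beta_j$ is nondecreasing.

*Step 1: smoothing.* Set $\Phi_u=0$ for every leaf $u$. For a vertex $u$ of depth $j-1$, set
$$\Phi_u(z)=\frac1{\beta_j}\log\sum_{v\text{ child of }u}\exp\Big(\beta_j\big(\langle\Delta_v,z\rangle+\Phi_v(z)\big)\Big).$$
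Let $\Phi$ be the function at the root. By induction, every $\Phi_u$ is smooth and convex, and
$$\varphi\le\Phi\le\varphi+\sum_jh_j/\beta_j=\varphi+\Sigma.\tag{3.3}$$

For fixed $z$, let $U_0,\dots,U_J$ be the random path from the root which moves from a vertex $u$ of depth $j-1$ to its child $v$ with probability
$$\exp\Big(\beta_j\big(\langle\Delta_v,z\rangle+\Phi_v(z)-\Phi_u(z)\big)\Big).\tag{3.4}$$
Let $X=\sum_j\Delta_{U_j}$, and write $\mathbb E_z$ for expectation over the path. Differentiating the recursion gives
$$\partial_i\Phi_u=\mathbb E_v\big[(\Delta_v)_i+\partial_i\Phi_v\big],\qquad\partial_i^2\Phi_u=\mathbb E_v\,\partial_i^2\Phi_v+\beta_j\operatorname{Var}_v\big[(\Delta_v)_i+\partial_i\Phi_v\big],$$
where $v$ has the law (3.4). Thus $\nabla\Phi_u$ is the expected sum of the vectors met after $u$, and
$$\partial_i^2\Phi=\sum_j\beta_j\,\mathbb E_z\big(\mathbb E_z[X_i\mid U_j]-\mathbb E_z[X_i\mid U_{j-1}]\big)^2.$$
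By orthogonality of martingale differences and summation by parts,
$$\partial_i^2\Phi(z)=\sum_{j=1}^J(\beta_j-\beta_{j-1})V_{j,i}(z),\qquad V_{j,i}(z)=\mathbb E_z\operatorname{Var}_z(X_i\mid U_{j-1}).\tag{3.5}$$
In particular, $\nabla\Phi$ and $\partial_i^2\Phi$ are bounded.

*Step 2: two paths.* We claim that for every fixed $K\subset\{1,\dots,N\}$ and $\sigma>0$,
$$\Big|\mathbb E\sum_{i\in K}a(g_i)\,\partial_i^2\Phi(\sigma g_K)\Big|\le C\Sigma.\tag{3.6}$$

Fix $j$. Given $g$, draw the path $U$ with $z=\sigma g_K$. Then draw a second path $U'$ which agrees with $U$ down to depth $j-1$ and continues independently according to (3.4). Put $Z^{l}=\sum_{s=j}^l(\Delta_{U_s}-\Delta_{U'_s})$, with $Z^{j-1}=0$. Then $\|Z^l\|_\infty\le4\tau_j$, and
$$\mathbb E\sum_{i\in K}a(g_i)V_{j,i}(\sigma g_K)=\frac12\,\mathbb E\sum_{i\in K}a(g_i)(Z^J_i)^2.\tag{3.7}$$
We estimate this in two ways.

First, the vector with coordinates $(Z_i^l)^2-(Z_i^{l-1})^2$ is bounded by $16\tau_j\tau_l$. It is a function of $(U_l,U_l')$, which takes at most $e^{2H_l}$ values. Applying lemma 3.2(a) and summing over $l\ge j$ bounds the absolute value of (3.7) by $C\tau_j\sqrt N\,\Gamma_j$.

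Second, by (3.4), the logarithm of the probability of descending from a vertex $u_{s-1}$ along $u_s,\dots,u_J$ is a linear function of $z$ minus
$$\beta_s\Phi_{u_{s-1}}(z)+\sum_{l=s}^{J-1}(\beta_{l+1}-\beta_l)\Phi_{u_l}(z).$$
This last function is convex, because $(\beta_l)$ is nondecreasing. Given $g$, the probability of any possible value of $Y=(U_J,U'_J)$ is a product of two such probabilities, one with $s=1$ and one with $s=j$. It is therefore a positive log-concave function of $(g_i)_{i\in K}$. Since $Y$ determines $Z^J$ and takes at most $e^{2H_J}$ values, lemma 3.2(b) bounds the absolute value of (3.7) by $C\tau_j^2H_J$.

So (3.7) is at most $CB_j$ in absolute value. Since $\beta_jB_j=\sqrt{h_jB_j}$, the claim (3.6) follows from (3.5).

*Step 3: interpolation.* For $1/2\le q\le1$, let $K=K(q)$ contain each index independently with probability $q$. Put $\sigma=q^{-1/2}$ and $A(q)=\mathbb E\Phi(\sigma g_K)$. Differentiating both the product measure and the factor $\sigma$, we get
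$$A'(q)=\frac1q\,\mathbb E\sum_{i\in K}\Big[\Phi(\sigma g_K)-\Phi(\sigma g_{K\setminus\{i\}})-\frac{\sigma g_i}2\,\partial_i\Phi(\sigma g_K)\Big].$$
Applying (3.1) in the variable $g_i$ turns this into
$$A'(q)=\frac1{q^2}\,\mathbb E\sum_{i\in K}a(g_i)\,\partial_i^2\Phi(\sigma g_K).$$
By (3.6), $|A'(q)|\le C\Sigma$. Integrate from $n/N$ to 1 and use (3.3). For $K=K(n/N)$ this gives
$$\Big|\mathbb E\varphi(g)-\sqrt{N/n}\;\mathbb E\varphi(g_K)\Big|\le C\Sigma.$$

*Step 4: fixing the cardinality.* Let $\rho_m$ be the mean of $\varphi(g_Q)$ for a uniformly random $m$-element set $Q$, so that $\rho_0=0$. By Jensen's inequality, $\rho_m$ is nondecreasing. For $m\ge2$ we have $(m-1)g_Q=\sum_{i\in Q}g_{Q\setminus\{i\}}$, and $\varphi$ is sublinear, so $\rho_m/m$ is nonincreasing. It follows that $|\rho_m-\rho_n|\le\rho_n|m-n|/n$. Since $|K|$ has mean $n$ and variance at most $n$,
$$|\mathbb E\varphi(g_K)-\mathbb E\varphi(g_I)|\le\frac{\rho_n}{\sqrt n}\le\sum_j\tau_j\sqrt{2H_j}\le2\sqrt2\sum_j\tau_j\sqrt{h_j}\le2\sqrt2\,\Sigma.$$
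The second inequality is the Gaussian maximal inequality, applied at each depth. The last one holds because $B_j\ge\tau_j^2$. ∎

### 3.3 Proof of theorem 3.1

We may assume that $F$ is finite and that $t_1(F)>0$. Let $T_0=\{(f(x_i))_{i\le N}:f\in F\}$. The averages and the fat-shattering dimension are invariant under translation, so we may assume that $0\in T_0$. Two copies of the same point cannot be shattered, and hence $\mathrm{fat}_\varepsilon(T_0)\le\min\{N,\mathrm{fat}_\varepsilon(F)\}$.

Part (c) is lemma 3.3 with $T=T_0$, $J=1$, $\tau_1=t_1$ and $h_1=\max\{1,\log M\}$.

For the other parts, take any $\tau_1\ge t_1$. We build a tree whose vertices of depth $j-1$ are sets $u\subset T_0$, each with a center $z_u\in u$ such that $u\subset z_u+[-\tau_j,\tau_j]^N$. The root is $T_0$, with center 0. To divide $u$, choose a maximal $\tau_j/2$-separated subset of $u$ in the supremum norm as the new centers, and assign each point of $u$ to a nearest one. For each resulting child $v$, put $\Delta_v=z_v-z_u$.

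Theorem 2.4, applied to $(u-z_u)/\tau_j$, shows that $u$ has at most $\exp(C_0\Lambda(v_j))$ children whenever $v_j\in[1,N]$ and $v_j\ge\mathrm{fat}_{c_0\tau_j}(T_0)$. The centers at depth $J$ approximate $T_0$ within $\tau_J$. Thus, for any admissible choice of $(h_j)$, lemma 3.3 gives
$$\sqrt N\,\mathcal E\le CN\tau_J+C\sum_{j=1}^J\sqrt{h_jB_j}.\tag{3.8}$$

*Proof of (a).* The maximum in (a) increases with $p$, so we may assume that $4/3<p\le2$. Let $\tau_1=A=\max_{k\le n}k^{1/p}t_k$. Then $t_k\le2Ak^{-1/p}$ for all $k\le N$, and so $\mathrm{fat}_{c_0\tau_j}(T_0)\le C2^{pj}$. We may therefore take $h_j=C\Lambda(\min\{N,2^{pj}\})$.

Let $J$ be the least integer with $2^{pJ}\ge N$, and put $m_j=J-j+1$. Then
$$h_j\le H_j\le C2^{pj}m_j^{3/2},\qquad\Gamma_j\le CA\,2^{(p/2-1)j}m_j^{7/4}.$$
Using the second term in the definition of $B_j$,
$$\sqrt{h_jB_j}\le CA\,N^{1/4}\,2^{(3p/4-1)j}m_j^2 .$$
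Since $3p/4>1$, the sum over $j$ is at most $C_pAN^{1/4}2^{(3p/4-1)J}\le C_pAN^{1-1/p}$. Also $N\tau_J\le2AN^{1-1/p}$. Now (a) follows from (3.8).

*Proof of (b).* Let $\tau_1=W=W(F)$. Then $\mathrm{fat}_{c_0\tau_j}(T_0)\le\min\{d,C4^j\}$, so we may take $h_j=C\Lambda(\min\{d,4^j\})$. Let $J$ be the least integer with $2^J\ge N/\sqrt d$, so that $N\tau_J\le2W\sqrt d$.

Put $L=\log(en/d)$, and this time let $m_j=\max\{0,\log_4d-j\}$. Then $J\le\log_4d+CL$ and $h_j\le C\min\{d,4^j\}(L+m_j)^{3/2}$. Consequently,
$$H_J\le CdL^{5/2},\qquad H_j\le C4^j(L+m_j)^{3/2},\qquad\Gamma_j\le CW(L+m_j)^{7/4}.$$

There are at most $CL$ depths with $m_j\le\log_2(N/d)$. For each of them, the first term in $B_j$ gives
$$\sqrt{h_jB_j}\le\tau_j\sqrt{h_jH_J}\le CW\sqrt d\,L^2 .$$
At the remaining depths, $2^j=2^{-m_j}\sqrt d$ and $\sqrt N\le2^{m_j/2}\sqrt d$. There the second term gives
$$\sqrt{h_jB_j}\le CW\big(2^j\sqrt N\big)^{1/2}(L+m_j)^2\le CW\sqrt d\;2^{-m_j/4}(L+m_j)^2,$$
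and these terms sum to at most $CW\sqrt d\,L^2$. Thus the right-hand side of (3.8) is at most $CW\sqrt d\,L^3$, which proves (b). ∎

## 4 Saturation of the Averages

Since $\ell(F,x_I)\le\ell_n$, theorem 3.1(a) implies that for every class and every $p>4/3$,
$$\ell_N\le\ell_n+C_p\sqrt n\,\max_{k\le n}\Big(\frac kn\Big)^{1/p}t_k\qquad(n\le N\le2n).\tag{4.1}$$
Theorems of Elton–Pajor type [15, 16, 19] produce a shattered set from a large average. Inequality (4.1) produces one from an *increase* in the average. When $p<2$, it also shows that sets much smaller than $n$ account for little of that increase.

### 4.1 A formula for $\mathrm{rav}_\varepsilon$

**Theorem 4.1** There is an absolute constant $C$ such that for every uniformly bounded class $F$, every $\varepsilon>0$, and all integers $k\ge\max\{1,\mathrm{fat}_\varepsilon(F)\}$ and $n\ge1$,
$$R_n(F)\le C\big(R_k(F)+\varepsilon\sqrt n\big).$$
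In particular, if $\mathrm{Pdim}(F)\le d$ and $d\ge1$, then $\sup_nR_n(F)\le CR_d(F)$.

**Proof:** For $n\le k$ this is lemma 2.3, so let $n>k$. If $i\le k$, then $t_i\le4R_k/\sqrt i$ by the same lemma. If $i>k$, then $t_i\le\varepsilon$. Hence (4.1) with $p=3/2$ gives, whenever $k\le m\le N\le2m$,
$$\ell_N\le\ell_m+CR_k\,(k/m)^{1/6}+C\varepsilon\sqrt m .$$
Apply this for $m=k,2k,4k,\dots$, ending at $N=n$. Both error terms form geometric series, so $\ell_n\le\ell_k+CR_k+C\varepsilon\sqrt n$. Lemma 2.3 converts this to Rademacher averages. For the last assertion, let $\varepsilon\to0$. ∎

The number of points cannot be reduced by more than a constant factor. The class of all $\pm1$-valued functions on $d$ points has $R_k=\sqrt k$ for every $k\le d$.

**Corollary 4.2** If $k=\mathrm{fat}_\varepsilon(F)$ is positive and finite, then
$$\mathrm{rav}_{C\varepsilon}(F)\le\frac{R_k(F)^2}{\varepsilon^2}\le\mathrm{rav}_{\varepsilon/4}(F).$$

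**Proof:** Let $C_1$ be the constant in theorem 4.1. If $R_n\ge2C_1\varepsilon\sqrt n$, then $\varepsilon\sqrt n\le R_k$, which proves the first inequality. For the second, let $n=\lfloor4R_k^2/\varepsilon^2\rfloor$. By lemma 2.3, $n\ge k\ge1$, and hence $n\ge R_k^2/\varepsilon^2$. The same lemma gives $R_n\ge R_k/2\ge\varepsilon\sqrt n/4$. ∎

In [15] the averages are defined with an absolute value, so they equal $R_n(F\cup-F)$. This is within absolute constants of $R_n(F)+\sup_f\|f\|_\infty$. Theorem 4.1 therefore holds under that convention too, and so does corollary 4.2, with the same proof.

Another consequence is that restricting the sample to $n$ points has the same effect as restricting the class to $2^n$ functions.

**Corollary 4.3** For every uniformly bounded class $F$ and every $n$,
$$cR_n(F)\le\sup\big\{\ell(G,\mu):\ G\subset F,\ |G|\le2^n,\ \mu\text{ a probability measure}\big\}\le CR_n(F).$$

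**Proof:** If $|G|\le2^n$, then $\mathrm{Pdim}(G)\le n$, and so $\ell(G,\mu)\le\ell_*(G)\le CR_n(G)\le CR_n(F)$. Conversely, fix $x\in\Omega^n$, and let $G$ contain an almost maximizer of $\sum r_if(x_i)$ for each choice of signs. Then $R(G,x)$ is arbitrarily close to $R(F,x)$, and $\ell(G,x)\ge\sqrt{2/\pi}\,R(G,x)$. ∎

### 4.2 The rate of saturation

**Theorem 4.4** Suppose that $\mathrm{Pdim}(F)\le d$ and $n\ge d\ge1$. Put $\eta=\sqrt{d/n}\,\log^3(en/d)$. Then for every probability measure $\mu$,
$$|\ell(F,\mu)-\bar\ell_{n,\mu}(F)|\le C\eta\,W(F),$$
and consequently $\ell_n(F)\le\ell_*(F)\le(1+C\eta)\,\ell_n(F)$.

If $F$ consists of $M\ge2$ functions bounded by 1, then for every $\mu$ and every $n\ge1$,
$$|\ell(F,\mu)-\bar\ell_{n,\mu}(F)|\le C\,\frac{\log M}{\sqrt n}.$$

**Proof:** We may assume that $F$ is finite. A random half of an independent sample is again an independent sample. By theorem 3.1(b), for every $m\ge d$,
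$$|\bar\ell_{2m,\mu}-\bar\ell_{m,\mu}|\le CW\sqrt{d/m}\,\log^3(em/d).$$
Sum over $m=n,2n,4n,\dots$ and recall that $\bar\ell_{m,\mu}\to\ell(F,\mu)$. This proves the first estimate. The second follows because $\bar\ell_{n,\mu}\le\ell_n$ and, by lemma 2.3, $W\le C\ell_n$. The last estimate follows in the same way from theorem 3.1(c). ∎

Thus, for $0<\delta<1$, a sample of $Cd\delta^{-2}\log^6(2/\delta)$ points captures a fraction $1-\delta$ of $\ell_*(F)$. Only the logarithm could be improved.

**Theorem 4.5** (a) For every $d\ge1$ there is a $\{0,1\}$-valued class of pseudo-dimension $d$ such that $\ell_n\le\big(1-\tfrac12\sqrt{d/n}\big)\ell_*$ for all $n\ge d$.

(b) If $d\ge1$ and $n\ge\max\{2,d\}$, there are a class of $M=2^d$ indicator functions and a measure $\mu$ with $\ell(F,\mu)-\bar\ell_{n,\mu}\ge c\log M/\sqrt n$.

**Proof:** (a) Let $\Omega$ consist of $d$ disjoint copies of $\mathbb N$. Let $F$ consist of the indicators of sets which meet each copy in a finite, possibly empty, initial segment. Its pseudo-dimension is $d$.

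Suppose that $m\ge1$ sample points lie in a given copy. Their contribution to $\sqrt n\,\ell(F,x)$ is at most
$$\mathbb E\max_{0\le i\le m}(g_1+\dots+g_i)=\frac1{\sqrt{2\pi}}\sum_{i=1}^m\frac1{\sqrt i},$$
with equality when the points are distinct. The displayed identity is Kac's formula [12]. The last sum lies between $2\sqrt m-2$ and $2\sqrt m-1$.

Placing $m$ distinct points in each copy and letting $m\to\infty$ gives $\ell_*\ge2\sqrt{d/(2\pi)}$. On the other hand, if a sample of size $n$ meets $d'\le d$ copies, then by the Cauchy–Schwarz inequality,
$$\sqrt{2\pi n}\;\ell(F,x)\le2\sqrt{d'n}-d'\le2\sqrt{dn}-d.$$
Together these prove (a).

(b) On $\{0,1,\dots,d\}$, take the indicators of all subsets of $\{1,\dots,d\}$. Let $\mu$ give mass $1/n$ to each nonzero point and the rest to 0. Then $\ell(F,\mu)=d/\sqrt{2\pi n}$ and $\bar\ell_{n,\mu}=\ell(F,\mu)\,\mathbb E\sqrt\xi$, where $\xi$ is binomial with parameters $n$ and $1/n$. Finally, $(\mathbb E\sqrt\xi)^2\le\mathbb E\xi\cdot\Pr(\xi\ge1)\le3/4$. ∎

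### 4.3 Near the phase transition

If $\mathrm{fat}_\varepsilon(F)\asymp\varepsilon^{-p}$, then $\ell_n$ grows like $n^{1/2-1/p}$ for $p>2$ and is bounded for $p<2$ [15, 19]. The same power of $n$ persists below the transition, where it describes the worst-case distance to the limit.

**Corollary 4.6** Suppose that $\mathrm{fat}_\varepsilon(F)\le\gamma\varepsilon^{-p}$ for every $\varepsilon>0$. Then for all $N\ge n\ge1$,
$$\begin{aligned}\ell_*-\ell_n&\le C_p\,\gamma^{1/p}\,n^{1/2-1/p}&&\text{if }4/3<p<2,\\ \ell_N-\ell_n&\le C\sqrt\gamma\,\log(2N/n)&&\text{if }p=2.\end{aligned}$$

**Proof:** We have $t_k\le(\gamma/k)^{1/p}$. Iterate (4.1), and use $\ell_*=\sup_{N\ge n}\ell_N$. ∎

**Example 4.7** Both orders are attained. For $4/3<p\le2$, let $d_j=\lceil2^{pj}\rceil$ and $\Omega=\prod_{j\ge1}\{1,\dots,d_j\}$. Let $F$ consist of all functions $\omega\mapsto\sum_j2^{-j}s_j(\omega_j)$, where each $s_j$ takes values in $\{-1,1\}$.

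If $2^{1-m}<\varepsilon$, then functions with the same $s_1,\dots,s_m$ are less than $\varepsilon$ apart. Taking the least such $m\ge0$ gives $\mathrm{fat}_\varepsilon(F)\le\sum_{j\le m}d_j\le C\varepsilon^{-p}$.

The supremum over $F$ splits over $j$. If $n_{j,i}$ sample points have $j$-th coordinate $i$, then
$$\ell(F,x)=\sqrt{\frac2\pi}\sum_j2^{-j}\sum_i\sqrt{\frac{n_{j,i}}n}\le\sqrt{\frac2\pi}\sum_j2^{-j}\sqrt{\min\{n,d_j\}}.$$
Equality can be attained if every $d_j$ either divides $n$ or is at least $n$. Balancing any finite number of coordinates shows that $\ell_*=\sqrt{2/\pi}\sum_j2^{-j}\sqrt{d_j}$.

For $p<2$, the first $j$ with $d_j\ge4n$ gives $\ell_*-\ell_n\ge cn^{1/2-1/p}$. For $p=2$ and $n=4^m$, we get $\ell_n=\sqrt{2/\pi}\,(m+1)$.

**Remark 4.8** For $p=2$ this class has $\mathrm{fat}_\varepsilon\asymp\varepsilon^{-2}$, since $4^j$ points which differ only in the $j$-th coordinate are $2^{1-j}$-shattered. The unit ball of an infinite-dimensional Hilbert space, acting on itself, also has $\mathrm{fat}_\varepsilon\asymp\varepsilon^{-2}$, but has $R_n=1$. Thus $\mathrm{rav}_\varepsilon$ has order $\varepsilon^{-2}\log^2(1/\varepsilon)$ for the first class and $\varepsilon^{-2}$ for the second. Corollary 4.2 gives the right order for both.

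### 4.4 Type constants with few vectors

Let $u$ be a bounded operator between real normed spaces, and let $1\le p\le2$. Denote by $T_p^{(k)}(u)$ the least constant for which
$$\mathbb E\Big\|\sum_{i=1}^kg_i\,ux_i\Big\|\le T_p^{(k)}(u)\Big(\sum_{i=1}^k\|x_i\|^p\Big)^{1/p}$$
for all $x_1,\dots,x_k$, and put $T_p(u)=\sup_kT_p^{(k)}(u)$. In the classical results [21, 13], the number of vectors used to compute a type constant is the dimension. An operator into $\ell_\infty^M$ may have rank $M$, but exponentially fewer vectors suffice.

**Corollary 4.9** Let $u:X\to\ell_\infty^M$ and $d=\lfloor\log_2(2M)\rfloor$. Then $T_p(u)\le CT_p^{(d)}(u)$ for every $1\le p\le2$.

**Proof:** Let $\Omega$ be the unit ball of $X$, and let $F$ consist of the coordinates of $u$ and their negatives. Then $\mathrm{Pdim}(F)\le d$. By theorem 4.1 and lemma 2.3,
$$\ell_*(F)\le C\ell_d(F)\le Cd^{1/p-1/2}\,T_p^{(d)}(u).$$
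Take finitely many nonzero vectors with $\|x_1\|\ge\|x_2\|\ge\cdots$ and $\sum\|x_i\|^p=1$. The first $d$ of them contribute at most $T_p^{(d)}(u)$. If others remain, put $s^2=\sum_{i>d}\|x_i\|^2\le d^{1-2/p}$, and let $\mu$ give mass $\|x_i\|^2/s^2$ to $x_i/\|x_i\|$ for $i>d$. Then
$$\mathbb E\Big\|\sum_{i>d}g_i\,ux_i\Big\|=s\,\ell(F,\mu)\le d^{1/2-1/p}\,\ell_*(F)\le CT_p^{(d)}(u).\qquad\blacksquare$$

## 5 Complexity Estimates

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$, and define the worst-case deviation
$$D_n(F)=\sup_\mu\,\mathbb E\sup_{f\in F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|.$$

**Theorem 5.1** Let $F$ be a class of functions bounded by 1, let $\varepsilon>0$, and let $n\ge k\ge\max\{1,\mathrm{fat}_\varepsilon(F)\}$. Then
$$\frac{cR_k(F)-1}{\sqrt n}\le D_n(F)\le C\Big(\frac{R_k(F)+1}{\sqrt n}+\varepsilon\Big).$$
In particular, if $\mathrm{Pdim}(F)\le d$ and $n\ge d\ge1$, then $1+\sqrt n\,D_n(F)$ and $1+R_d(F)$ agree up to absolute constants.

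**Proof:** Fix $f_0\in F$. Symmetrization [14], applied to $F-f_0$ and to $f_0-F$, gives $\sqrt nD_n\le4R_n+1$. The upper bound now follows from theorem 4.1.

For the lower bound, fix $x\in\Omega^n$ and sample $X_1,\dots,X_n$ by drawing indices of $x$ uniformly and independently. Then $\sum_ir_if(X_i)=\sum_jb_jf(x_j)$, where the law of $(b_j)$ is invariant under changes of sign. Each index is drawn exactly once with probability at least $1/e$, so the common value of $\mathbb E|b_j|$ is at least $1/e$. By Jensen's inequality and desymmetrization [14],
$$\frac{\sqrt n}eR(F,x)\le\mathbb E\sup_f\sum_ir_if(X_i)\le2nD_n+\sqrt n .$$
Take the supremum over $x$ and use $R_n\ge R_k/2$. The last assertion follows by letting $\varepsilon\to0$. ∎

The proof of the upper bound does not use $n\ge k$. Combining it with the bounded differences inequality shows that
$$C\,\frac{R_k(F)^2+\log(2/\delta)}{\varepsilon^2}$$
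observations give uniform deviation at most $C\varepsilon$ with probability at least $1-\delta$, for every measure. The bounds of [7, 2] have the fat-shattering dimension $k$ in place of $R_k(F)^2$. One always has $R_k(F)^2\le k$, and for the Hilbert ball $R_k(F)^2=1$. Unlike [2], we do not obtain the optimal constant in the scale.

## 6 Conclusions

The fat-shattering dimension and the Rademacher averages have complementary roles. The first gives the number of points on which a class must be examined, and the second, evaluated on that many points, determines $\mathrm{rav}_\varepsilon$ up to constants in the scale. This remains true at the phase transition, where the order of the fat-shattering dimension alone is insufficient.

Three limitations remain. The estimates with leading constant 1 are proved for Gaussian averages only. We do not know whether any logarithm is needed in (1.3). Finally, our argument does not determine the worst-case order of $\ell_*-\ell_n$ when $\mathrm{fat}_\varepsilon(F)=O(\varepsilon^{-p})$ and $p\le4/3$.
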